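\documentclass[10pt]{article}
\usepackage[top=1in, bottom=1in, left=0.9in, right=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\erfi}{erfi}

\title{\textbf{Simplifying Adaptive Online Learning Using a Threshold Argument}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Zhang, Yang, Cutkosky and Paschalidis, which bounds the regret in unconstrained Online Linear Optimization by a function of both the gradient variance and the comparator norm. We give a short, elementary proof for the same algorithm and with the same constants. Specifically,
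\begin{itemize}
\item the proof consists of two calculus lemmas and a telescoping sum, together with the textbook analysis of gradient descent;
\item it has no discretization error to absorb, so the tuned offset in the original potential can be replaced by any positive nondecreasing sequence;
\item it covers the previously excluded parameter value $\alpha=\half$, where the leading constant is exactly the optimal $\sqrt2$.
\end{itemize}

The idea is to split the rounds at a threshold equal to the current Lipschitz bound. When the gradient statistic is below it, the algorithm plays zero and the potential cannot increase. When the statistic is above it, the potential is concave along the update, because $\theta^2\leq\theta$ on $[0,1]$.
\end{abstract}

\section{Introduction}\label{section:intro}

This paper concerns unconstrained \emph{Online Linear Optimization} (OLO) with hints on the size of the gradients. Round $t$ of the game has three stages.
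\begin{enumerate}
\item The learner is given a hint $h_t$, where $0<h_1\leq h_2\leq\cdots$, and chooses $x_t\in\R^d$.
\item An adversary responds with a gradient $g_t\in\R^d$ such that $\norm{g_t}\leq h_t$.
\item The learner pays $\inner{g_t}{x_t}$.
\end{enumerate}
A known Lipschitz constant $G$ corresponds to $h_t=G$. The \emph{regret} against a comparator $u\in\R^d$ and the \emph{gradient variance} are
\begin{equation*}
\reg_T(u):=\sum_{t=1}^T\inner{g_t}{x_t-u},\qquad V_T:=\sum_{t=1}^T\norm{g_t}^2.
\end{equation*}

Zhang, Yang, Cutkosky and Paschalidis \cite{zycp} designed an algorithm that adapts to $V_T$ and $\norm u$ at once. It has two hyperparameters, $\eps>0$ and $\alpha>\half$, and the dominant term of its regret bound is
\begin{equation*}
\sqrt{4\alpha}\cdot\norm u\sqrt{V_T\log(\norm u\eps^{-1})}.
\end{equation*}
As $\alpha$ decreases to $\half$, the constant tends to the lower bound $\sqrt2$ of \cite{zcp}.

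Their proof goes through eight lemmas and two black-box reductions. Its core is a one step inequality for a potential function, established over all states that the analysis allows. To obtain it, they compare a second order expansion with the backward heat equation, and absorb the difference by a nested case analysis. This requires adding an offset $\frac{12\alpha+4}{2\alpha-1}h_t^2$ to the variance, which diverges at $\alpha=\half$. \textbf{Our goal is a proof of the full theorem in which this error analysis does not arise.}

\subsection{Contribution}

We obtain such a proof, and a slightly stronger theorem comes with it.

\paragraph{Technical side} The algorithm computes a scalar prediction from a statistic $S$, and then projects it onto $[0,\infty)$. The original proof bounds the regret of the unprojected prediction. We bound that of the projected one, and this removes three pieces of work.
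\begin{itemize}
\item The original one step inequality can fail only when $S<h_t$. In those states the algorithm plays zero, and the inequality is not needed (Lemma~\ref{lemma:one_step}). Hence there is no offset to calibrate.
\item For the same reason, $S$ never becomes negative. The arguments of \cite{zycp} for $S\in[-h_t,0)$ can all be dropped.
\item On $S\geq0$, it is enough to see that the potential eventually exceeds the comparator's gain (Lemma~\ref{lemma:growth}). We need neither convexity in $S$, nor the maximizer in the Fenchel conjugate, nor estimates of $\erfi^{-1}$.
\end{itemize}
The proof relies on no cited result.

\paragraph{Quantitative side} Theorem~\ref{thm:main} holds for every $\alpha\geq\half$ and every positive nondecreasing offset. The main theorem of \cite{zycp} is a special case. Another special case, Corollary~\ref{cor:optimal}, has leading constant $\sqrt2$.

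\subsection{Notation}

Norms are Euclidean, logarithms are natural, and $\Pi_{\mathsf B}$ is the projection onto the closed unit ball $\mathsf B\subset\R^d$. We keep the normalization $\erfi(r)=\int_0^re^{\xi^2}d\xi$ of \cite{zycp}. Since the integrand is increasing on $[0,\infty)$,
\begin{equation}\label{eq:erfi}
r\leq\erfi(r)\leq re^{r^2}\qquad\text{for all }r\geq0.
\end{equation}

\section{Related work}\label{section:related}

\paragraph{Simultaneous adaptivity} Bounds that depend on both $V_T$ and $\norm u$ were developed in \cite{co,mk,jc}. As reported in \cite{zycp}, the updated version of \cite{jc} reaches the order considered here by mirror descent, with leading constant $6$. The theorem of \cite{zycp} was later used as a black box for discounted regret \cite{zby}. We know of no proof of it other than the original one.

\paragraph{Potentials from continuous time} The $\erfi$ potential was used by Harvey et al.\ \cite{hlpr} for two experts, where it is truncated at a boundary beyond which one expert gets zero weight. It was brought to unconstrained OLO in \cite{zcp}. Recent ways of passing from continuous to discrete time include local self-concordance for NormalHedge \cite{fhpqw} and Stein's method \cite{zr}. Those works address different guarantees, and we do not use their tools.

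\paragraph{What is borrowed} The algorithm and its potential belong to \cite{zycp}. So does the idea of differentiating twice along the curve $c\mapsto(V+c^2,S+c)$, and the function $F$ in Lemma~\ref{lemma:growth} appears in one of their $\erfi$ estimates. The separation of direction from magnitude is due to \cite{co}, the surrogate loss for the projection to \cite{c20}, the setting with hints to \cite{c19}, and the passage from a potential bound to regret to \cite{mo}. The new ingredient is the dichotomy at $S=h_t$.

\section{Warm up: Where the threshold comes from}\label{section:warmup}

The following example is for intuition only. The recipe of \cite{zycp} takes a solution $\phi(\tau,s)$ of the backward heat equation and evaluates it at $s=S$ and $\tau=W+2hS$. Here $S$ is a sum of negated gradients, $W$ is their variance plus an offset, and $h$ is the hint. One round changes $(W,S)$ to $(W+c^2,S+c)$, with $|c|\leq h$.

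Consider the quadratic solution $s^2-\tau$, which corresponds to gradient descent \cite{zcp}. Its value after the round is
\begin{equation*}
f(c)=(S+c)^2-W-c^2-2h(S+c)=f(0)+2(S-h)c.
\end{equation*}
The prediction $f'(0)=2(S-h)$ changes sign at $S=h$. Below this threshold, a learner confined to $[0,\infty)$ plays zero, and can ignore any gradient that would decrease $S$. Above it, one step is too short to make $S$ negative. The $\erfi$ potential turns out to share both properties.

\section{Main result: A threshold argument}\label{section:main}

Fix $\eps>0$ and $\alpha\geq\half$. Let $k_t=2h_t$, and let $0<z_1\leq z_2\leq\cdots$ be offsets, with $z_t$ available at the start of round $t$. The potential of \cite{zycp} is
\begin{equation}\label{eq:potential}
\Phi_t(V,S):=\phi(V+z_t+k_tS,S),\qquad
\phi(\tau,s):=\eps\rho\left(2\int_0^r\erfi(\xi)\,d\xi-1\right),
\end{equation}
where $\tau>0$, and throughout the paper
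\begin{equation*}
\rho=\sqrt{\alpha\tau},\qquad r=\frac{s}{2\rho}.
\end{equation*}
Integrating by parts, the parenthesis in Eq.\eqref{eq:potential} equals $2r\erfi(r)-e^{r^2}$. Therefore
\begin{equation}\label{eq:closed}
\phi=\eps\left(s\erfi(r)-\rho e^{r^2}\right),\qquad
d\phi=\eps\left(\erfi(r)\,ds-e^{r^2}d\rho\right),
\end{equation}
as the coefficient of $dr$ is $\eps(s-2\rho r)e^{r^2}=0$. In particular, $\phi$ is decreasing in $\tau$.

\subsection{Algorithm}

Algorithm~\ref{alg:main} is the meta algorithm of \cite{zycp} with its base algorithm written inline. Our $c_t$ is their $-\tilde l_t$, where $\tilde l_t=l_t$ if $l_t\tilde y_t\geq l_ty_t$, and $\tilde l_t=0$ otherwise. We will see that $S_t\geq0$ for all $t$, so the predictions are well defined.

\begin{algorithm}[ht]
\caption{The algorithm of \cite{zycp}.\label{alg:main}}
\begin{algorithmic}[1]
\STATE Set $\tilde V_0=S_0=0$, and take any $w_1\in\mathsf B$.
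\FOR{$t=1,2,\ldots$}
\STATE Given $h_t$, compute $\tilde y_t=\frac{\partial\Phi_t}{\partial S}(\tilde V_{t-1},S_{t-1})$ and $y_t=\max(\tilde y_t,0)$.
\STATE Play $x_t=y_tw_t$, observe $g_t$, and put $l_t=\inner{g_t}{w_t}$.
\STATE Put $c_t=-l_t$ if $\tilde y_t\geq0$, and $c_t=\max(-l_t,0)$ if $\tilde y_t<0$.
\STATE Update $\tilde V_t=\tilde V_{t-1}+c_t^2$ and $S_t=S_{t-1}+c_t$.
\STATE Update $w_{t+1}=\Pi_{\mathsf B}(w_t-\eta_tg_t)$, where $\eta_t=\sqrt{2/V_t}$. (Keep $w_{t+1}=w_t$ if $V_t=0$.)
\ENDFOR
\end{algorithmic}
\end{algorithm}

The directions $w_t$ follow adaptive gradient descent. Its standard guarantee, reproved in Appendix~\ref{section:ogd}, is
\begin{equation}\label{eq:ogd}
\sum_{t=1}^T\inner{g_t}{w_t-v}\leq2\sqrt{2V_T}\qquad\text{for all }v\in\mathsf B.
\end{equation}

\subsection{Analysis}

The first lemma describes a single round, on either side of the threshold.

\begin{lemma}[Key lemma: decreasing or concave]\label{lemma:one_step}
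Let $W,h>0$ and $S\geq0$, and define $f(c):=\phi\big(W+c^2+2h(S+c),\,S+c\big)$.
\begin{enumerate}
\item[(i)] If $S<h$, then $f'<0$ on $[0,h]$.
\item[(ii)] If $S\geq h$, then $f''\leq0$ on $[-h,h]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $s=S+c$, $a=h+c$ and $\tau=W+c^2+2hs$. In both cases $s\geq0$ and $0\leq a\leq2h$. With primes denoting derivatives in $c$, we have $\tau'=2a$, so $\rho'=\alpha a/\rho$. By Eq.\eqref{eq:closed},
\begin{equation*}
f'=\eps\left(\erfi(r)-\rho'e^{r^2}\right).
\end{equation*}

(i) Here $s<a\leq2\alpha a$, which means $r<\rho'$. Since $\erfi(r)\leq re^{r^2}$, we get $f'<0$.

(ii) Differentiating $s=2\rho r$ gives $r'=(1-2r\rho')/(2\rho)$. Moreover, $2r\rho'=as/\tau$ and $\rho''=(\alpha/\rho)(1-a^2/\tau)$. Thus
\begin{equation}\label{eq:second}
f''=\eps e^{r^2}\big[r'(1-2r\rho')-\rho''\big]
=\frac{\eps e^{r^2}}{2\rho}\left[\left(1-\frac{as}{\tau}\right)^2-2\alpha\left(1-\frac{a^2}{\tau}\right)\right].
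\end{equation}
Now $a\leq s$, so $0\leq a^2\leq as\leq2hs\leq\tau$. Consequently,
\begin{equation*}
\left(1-\frac{as}{\tau}\right)^2\leq1-\frac{as}{\tau}\leq1-\frac{a^2}{\tau}\leq2\alpha\left(1-\frac{a^2}{\tau}\right).\qedhere
\end{equation*}
\end{proof}

The second lemma compares the potential with the gain $US$ of a comparator of norm $U$.

\begin{lemma}[Growth of the potential]\label{lemma:growth}
Let $W,k>0$ and $U\geq0$. Put $p=1+\sqrt{\log(2U\eps^{-1}+1)}$ and $\bar S=4\alpha kp^2+p\sqrt{4\alpha W}$. Then, for all $S\geq0$,
\begin{equation*}
US-\phi(W+kS,S)\leq U\bar S+\eps\sqrt{\alpha(W+k\bar S)}.
\end{equation*}
\end{lemma}

\begin{proof}
For $S\leq\bar S$ this is immediate, since $\phi\geq-\eps\rho$ by Eq.\eqref{eq:potential}. For $S\geq\bar S$ we show that the left side is at most zero. As $S\geq p\sqrt{4\alpha W}$,
\begin{equation}\label{eq:large}
S^2\geq S\bar S\geq4\alpha p^2(kS+W),
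\end{equation}
that is, $r\geq p$. By Eq.\eqref{eq:closed}, $\phi=\half\eps SF(r)$, where
\begin{equation*}
F(r):=2\erfi(r)-\frac{e^{r^2}}{r},\qquad F'(r)=\frac{e^{r^2}}{r^2}.
\end{equation*}
Eq.\eqref{eq:erfi} gives $F(1)=2\int_0^1\erfi(\xi)\,d\xi-1\geq0$. For $\xi\geq0$ we have $e^\xi\geq2\xi$, hence also $e^\xi=(e^{\xi/2})^2\geq\xi^2$, and so
\begin{equation*}
F'(1+\xi)=e^{\xi^2}\cdot e^{\xi}\cdot\frac{e^{1+\xi}}{(1+\xi)^2}\geq2\xi e^{\xi^2}.
\end{equation*}
Integrating over $[0,p-1]$ yields $F(r)\geq F(p)\geq e^{(p-1)^2}-1=2U/\eps$. Therefore $\phi\geq US$.
\end{proof}

We can now prove the theorem. Choosing $\alpha>\half$ and $z_t=\frac{12\alpha+4}{2\alpha-1}h_t^2$ in it gives exactly the main result of \cite[Section~4.2]{zycp}.

\begin{theorem}[Main result]\label{thm:main}
Let $\eps>0$, $\alpha\geq\half$, $k_t=2h_t$ and $0<z_1\leq z_2\leq\cdots$. For every adversary, every $T\geq1$ and every $u\in\R^d$, Algorithm~\ref{alg:main} satisfies
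\begin{equation*}
\reg_T(u)\leq\eps\sqrt{\alpha\left(V_T+z_T+k_T\bar S\right)}+\norm u\left(\bar S+2\sqrt{2V_T}\right),
\end{equation*}
where
\begin{equation*}
\bar S=4\alpha k_T\,p^2+\sqrt{4\alpha(V_T+z_T)}\;p,\qquad p=1+\sqrt{\log(2\norm u\eps^{-1}+1)}.
\end{equation*}
\end{theorem}

\begin{proof}
We show by induction that for all $t\geq1$,
\begin{equation}\label{eq:step}
S_t\geq0\qquad\text{and}\qquad\Phi_t(\tilde V_t,S_t)-\Phi_t(\tilde V_{t-1},S_{t-1})\leq c_ty_t.
\end{equation}
Suppose $S_{t-1}\geq0$, as is the case for $t=1$. Take $f$ from Lemma~\ref{lemma:one_step} with $W=\tilde V_{t-1}+z_t$, $h=h_t$ and $S=S_{t-1}$. Then $\tilde y_t=f'(0)$, the difference in Eq.\eqref{eq:step} is $f(c_t)-f(0)$, and $|c_t|\leq\norm{g_t}\leq h_t$.
\begin{itemize}
\item If $S_{t-1}<h_t$, then $\tilde y_t<0$ by part (i), so $y_t=0$ and $c_t\geq0$. Hence $S_t\geq0$, and part (i) also gives $f(c_t)-f(0)\leq0=c_ty_t$.
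\item If $S_{t-1}\geq h_t$, then $S_t\geq0$, and part (ii) gives $f(c_t)-f(0)\leq c_t\tilde y_t\leq c_ty_t$. The last step holds because $c_t\geq0$ whenever $\tilde y_t<y_t$.
\end{itemize}
This proves Eq.\eqref{eq:step}. Since $\phi$ decreases in $\tau$, the value $\Phi_t(V,S)$ is nonincreasing in both $t$ and $V$ when $V,S\geq0$. Summing Eq.\eqref{eq:step}, and using $\Phi_1(0,0)<0$ and $\tilde V_T\leq V_T$,
\begin{equation*}
\sum_{t=1}^Tc_ty_t\geq\Phi_T(\tilde V_T,S_T)-\Phi_1(0,0)\geq\Phi_T(V_T,S_T).
\end{equation*}

Finally, write $u=Uv$ with $U=\norm u$ and $v\in\mathsf B$. By construction $l_ty_t=-c_ty_t$ and $-l_t\leq c_t$, so
\begin{equation*}
\inner{g_t}{x_t-u}=l_t(y_t-U)+U\inner{g_t}{w_t-v}\leq Uc_t-c_ty_t+U\inner{g_t}{w_t-v}.
\end{equation*}
Summing over $t$ and applying Eq.\eqref{eq:ogd},
\begin{equation*}
\reg_T(u)\leq US_T-\Phi_T(V_T,S_T)+2U\sqrt{2V_T}.
\end{equation*}
The theorem follows from Lemma~\ref{lemma:growth} with $W=V_T+z_T$ and $k=k_T$.
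\end{proof}

\section{Extension: The optimal leading constant}\label{section:optimal}

Since Theorem~\ref{thm:main} does not tie $z_t$ to $\alpha$, we may take $\alpha=\half$.

\begin{corollary}\label{cor:optimal}
With $\alpha=\half$, $z_t=h_t^2$, and $p$ as in Theorem~\ref{thm:main},
\begin{equation*}
\reg_T(u)\leq\eps\left(\sqrt{\frac{V_T+h_T^2}{2}}+2h_Tp\right)+\norm u\left((p+2)\sqrt{2(V_T+h_T^2)}+4h_Tp^2\right).
\end{equation*}
\end{corollary}

\begin{proof}
Here $\bar S=4h_Tp^2+p\sqrt{2(V_T+h_T^2)}$. By Eq.\eqref{eq:large} at $S=\bar S$, the first term in Theorem~\ref{thm:main} is at most $\eps\bar S/(2p)$.
\end{proof}

Let us compare this with earlier results.
\begin{itemize}
\item Sending $V_T/h_T^2$ and then $\norm u/\eps$ to infinity, the dominant term is $\norm u\sqrt{2V_T\log(\norm u\eps^{-1})}$. For $h_t=1$ we have $V_T\leq T$, and the constant agrees with the lower bound of \cite{zcp} for algorithms with $\reg_T(0)=O(\sqrt T)$.
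\item The key lemma of \cite{zycp} does not extend to this case. With constant hints, it asserts $f(c)\leq f(0)+cf'(0)$ at $S=0$, among other states. But for $\alpha=\half$ and $S=c=0$, the bracket in the identity \eqref{eq:second} equals $h^2/\tau>0$. The assertion thus fails for small $c>0$, however large the offset. Our proof asks only for $f(c)\leq f(0)$ there, because the learner is playing zero.
\end{itemize}

\section{Conclusion}

We gave a short proof of the simultaneously adaptive regret bound of \cite{zycp}, and extended it to the optimal leading constant. The discretization error that the original analysis pays for is confined to states where the algorithm is inactive. Keeping the projection inside the potential argument makes this visible, and the error then needs no estimate.

\section*{Appendix}
\appendix

\section{Analysis of the direction learner}\label{section:ogd}

We recall the textbook proof of Eq.\eqref{eq:ogd}; see, e.g., \cite[Chapter~4]{orabona}. Rounds with $V_t=0$ contribute nothing, so assume $V_1>0$. Since projection does not increase the distance to $v\in\mathsf B$,
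\begin{equation*}
\inner{g_t}{w_t-v}\leq\frac{\norm{w_t-v}^2-\norm{w_{t+1}-v}^2}{2\eta_t}+\frac{\eta_t}{2}\norm{g_t}^2.
\end{equation*}
The sequence $1/\eta_t$ is nondecreasing and $\norm{w_t-v}^2\leq4$, so the first terms add up to at most $2/\eta_T=\sqrt{2V_T}$. The second term equals $(V_t-V_{t-1})/\sqrt{2V_t}\leq\sqrt2\,(\sqrt{V_t}-\sqrt{V_{t-1}})$, so the second terms also add up to at most $\sqrt{2V_T}$. \qed

\end{document}
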